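# Pricing an Expiring Item without Knowing Demand: The Ratio $1+3/e$ for a Time-Sensitive Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller commits to a continuous, non-increasing pricing schedule for one item that expires at time $T$, and bears a waiting cost $\beta$ per unit of time. Strategic buyers arrive at a constant Poisson rate and value the item at no more than its face value. They know the arrival rate and the valuation distribution, but the seller knows neither. We ask how much this ignorance raises her *selling cost*, the expected revenue lost relative to face value plus the expected cost of waiting.

**Methodology/results:** Suppose that $\beta T\ge 3/e$, with the face value normalized to one. We prove that the schedule $p(t)=\max\{1-(e/3)\beta t,\,0\}$ costs at most $1+3/e\approx2.104$ times as much as the optimal mechanism of an informed seller. This holds for every arrival rate, every valuation distribution and every symmetric equilibrium. No continuous, non-increasing schedule has a smaller factor, even if it is drawn at random. As $\beta T\to0$, the best factor is $\ln(1/\beta T)+O(\ln\ln(1/\beta T))$.

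**Managerial implications:** A sufficiently time-sensitive seller can choose a schedule with the best worst-case guarantee from her own waiting cost alone. She should start at face value and mark down linearly, about 9% more slowly than she would against myopic buyers. No guarantee of this kind stays bounded as the seller becomes patient.

## 1 Introduction

A person reselling a voucher knows its face value, its expiration date and her own impatience. She rarely knows how often buyers will visit her listing or what they will pay. Regular buyers on the platform may know both, and they will delay their purchases when they expect little competition.

Choi, Kwon and Min (2025) model such a sale with Poisson arrivals, uniform valuations and a linear waiting cost $\beta$ for the seller. For thick markets they recommend the schedule $1-\beta t$, and they point out that it can be set without knowing the arrival rate. Their derivation treats buyers as myopic, and they attribute the linear shape to the uniform distribution. Their observation suggests a different design problem: *which schedule is best for a seller who knows nothing about demand, when buyers are strategic and informed?*

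We measure a schedule by its *competitive ratio*. This is the largest factor, over all markets and symmetric equilibria, by which its selling cost exceeds that of the optimal mechanism for the market. Throughout, schedules are continuous and non-increasing, as in Choi et al.

**An exact minimax schedule.** When $\beta T\ge3/e$, the best competitive ratio is exactly $1+3/e$, and the linear schedule with slope $(e/3)\beta$ attains it (Theorems 1 and 2). The linear shape is therefore justified without any assumption on the distribution or the thickness of the market. The constant $3/e$ measures strategic delay: if the price falls linearly and every buyer values the item at face value, the sale takes $3/e$ mean interarrival times instead of one. The lower bound covers random schedules. It persists when the comparison is with the best constant price and valuations are uniform on an unknown interval.

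**Patient sellers and thick markets.** As $\beta T\to0$, the best ratio grows like $\ln(1/\beta T)$. This rate is attained by a slow markdown followed by a steep closing descent (Theorem 3). For uniform valuations we also solve the equilibrium equation of Choi et al. in closed form, for linear schedules that reach zero by the deadline. In that equilibrium, strategic delay remains a fixed share of the selling cost however thick the market becomes (Proposition 5).

### 1.1 Related Works

Choi et al. (2025) is the closest work, and we use its model. It studies threshold equilibria, which also appear in Briceño-Arias, Correa and Perlroth (2017), and lists formal guarantees for simple schedules as an open direction. Our guarantees do not require an equilibrium of threshold form.

Board and Skrzypacz (2016) characterize optimal mechanisms for forward-looking buyers when demand is known. Chen and Farias (2018) and Chen, Farias and Trichakis (2019) give revenue guarantees for simple posted prices, which are computed from the arrival rate and the valuation distribution. Gershkov, Moldovanu and Strack (2018) study a Bayesian seller who learns about the arrival process.

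Among robust models, Caldentey, Liu and Lobel (2017) find price paths that minimize worst-case additive regret against myopic or strategic customers. Their customers do not compete for a scarce unit, whereas here competition determines how long buyers wait. Bergemann, Heumann and Morris (2025) obtain competitive ratios for static procurement without priors. Feng and Hartline (2018) study non-truthful mechanisms in which the agents know the distribution and the designer does not, which is our information structure. Moallemi and Robinson (2024) compute the trade-off between price loss and time to sale in common-value Dutch auctions with myopic arbitrageurs. We know of no earlier competitive ratio for the problem studied here.

Several of our tools are classical. Balancing a discount against a waiting cost is the idea behind the factor 2 in ski rental (Karlin et al., 1988). Our benchmark bound uses the optimality of a posted price against one buyer (Myerson, 1981; Riley and Zeckhauser, 1983). Our lower bound averages over scales, as is customary in online search (Beck and Newman, 1970). The main new steps are an equilibrium bound on delay and an integral inequality showing that no schedule can improve on it at all scales.

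### 1.2 Paper Organization

Section 2 defines the model and the competitive ratio. Section 3 bounds equilibrium delay and the informed seller's cost. Section 4 gives the main results, and Section 5 concludes. Appendix A contains the proofs.

## 2 Problem Setup

### 2.1 The Market Model

Fix $0<T<\infty$ and $\beta>0$. A *market* is a pair $M=(\lambda,F)$. Buyers arrive on $[0,T]$ by a Poisson process of rate $\lambda>0$, with independent valuations drawn from an arbitrary distribution $F$ on $(0,1]$. We describe a buyer by his arrival time $\alpha$ and his *shortfall* $x=1-v$. The arrival rate of buyers with shortfall at most $x$ is
$$\Lambda(x)=\lambda\,\mathbb P(v\ge 1-x).$$

A *schedule* is a continuous, non-increasing function $p:[0,T]\to[0,1]$, and $q=1-p$ is its *discount*. Prices above one would add nothing, since capping them at one preserves every equilibrium.

### 2.2 Buyer's Decision Problem

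Each buyer knows $M$ and $p$ and chooses a target time $\tau\in[\alpha,T]\cup\{\infty\}$. The item is sold at the earliest target time $\tau^*$, with ties broken uniformly.

A symmetric, possibly mixed, strategy is a measure $\pi$ on triples $(x,\alpha,\tau)$ whose marginal on types is $d\Lambda(x)\,d\alpha$. Put
$$y(t)=\pi(\tau\le t),\qquad S(t)=\mathbb P(\tau^*>t)=e^{-y(t)}.$$
A buyer who targets $t$ wins with probability $W(t)\in[S(t),S(t-)]$, and $W(t)<S(t-)$ if $y$ jumps at $t$. His payoff is $(q(t)-x)W(t)$, or zero if $t=\infty$. We call $\pi$ an *equilibrium* if $\pi$-almost every buyer maximizes this payoff.

### 2.3 Seller's Decision Problem

Let $\bar r$ be the expected revenue and $\bar\tau=\mathbb E\min\{\tau^*,T\}$ the expected waiting time. Maximizing the utility $\bar r-\beta\bar\tau$ is the same as minimizing the *selling cost*
$$C=1-\bar r+\beta\bar\tau>0 .$$

An informed seller may use any *mechanism* with the following properties.

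- The item goes only to a buyer who has arrived, and a buyer cannot affect what happens before he arrives.
- In expectation, no buyer gains by acting as if he had another valuation.
- Every buyer has nonnegative expected utility.

Mechanisms may observe arrival times, run auctions and lotteries, and adapt to the history. Let $\mathrm{OPT}(M)$ be the infimum of their selling costs.

Let $\mathrm{CP}(M)\ge \mathrm{OPT}(M)$ be the infimum over constant prices, with each buyer who can afford the price buying on arrival. The price $1-x$ shows that
$$\mathrm{CP}(M)\le x+\frac{\beta}{\Lambda(x)}+e^{-\Lambda(x)T}.\tag{1}$$

**Definition 1.** The *competitive ratio* $\rho(p)$ is the supremum of $C/\mathrm{OPT}(M)$ over all markets $M$ and all equilibria of $p$ in $M$.

A *random schedule* is drawn and announced at time zero, after which buyers play an equilibrium of the realized schedule. Its ratio is defined using its expected cost. We write
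$$k=3/e\approx1.1036,\qquad p_m(t)=\max\{1-mt,\,0\}.$$

## 3 Equilibrium Analysis

We first record that Definition 1 is never vacuous.

**Proposition 1 (Existence and ties).** Every schedule has an equilibrium in every market. If almost all shortfalls are below $q(T)$, then in every equilibrium $y$ is continuous and $y(0)=0$, so that $W=S$.

### 3.1 Bounds on Strategic Delay

Equilibria may be complicated, but all of them share the following property.

**Proposition 2 (Last optimal time).** Suppose that $q(T)=1$, and fix an equilibrium, $x\in[0,1)$ and $t\in[0,T]$. Let $s$ be the largest maximizer of $(q(\cdot)-x)S(\cdot)$ on $[t,T]$. Then $S(s)\le e^{-\Lambda(x)s}$.

In words, once a buyer with shortfall $x$ no longer wants to wait, neither does anyone who values the item more. For a linear schedule this controls the whole survival curve. Define
$$\varphi(z)=\begin{cases}1,& z\le 1/e,\\ 1/(ez),&1/e\le z\le1,\\ e^{-z},&z\ge1,\end{cases}\qquad\text{so that}\qquad\int_0^\infty\varphi(z)\,dz=\frac3e .$$

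**Proposition 3 (Delay under a linear schedule).** Suppose that $mT\ge1$. In every equilibrium of $p_m$, and for every $x\in[0,1)$ with $\Lambda(x)>0$,
$$S(t)\le\varphi\big(\Lambda(x)(t-x/m)\big)\quad\text{and}\quad \bar\tau\le\frac xm+\frac{k}{\Lambda(x)} .$$

The three pieces of $\varphi$ describe three phases. At first the discount is too small and everyone waits. Then the waiting buyers purchase at a rate that keeps them indifferent. Finally, new buyers purchase on arrival. Each phase contributes $1/e$ to the integral.

### 3.2 Bounds on the Informed Seller

**Proposition 4 (Benchmark).** If a mechanism has selling cost $V$ in a market, then
$$\sup_{x\in[0,1)}\Lambda(x)(V-x)_+\ \ge\ \beta-\frac{(V-1)_+}{T}\tag{2}$$
and
$$V\ge\int_0^1e^{-\Lambda(x)T}\,dx.\tag{3}$$

When $V\le1$, inequality (2) says that $V\ge\inf_x\{x+\beta/\Lambda(x)\}$. This has the same form as the bound in Proposition 3, which is what allows one slope to serve every market.

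## 4 Optimal Price Schedule for an Unknown Market

### 4.1 The Time-Sensitive Regime

**Theorem 1 (Ratio of a linear schedule).** If $mT\ge1$, then
$$\rho(p_m)=\max\Big\{1+\frac\beta m,\ \ \frac3e\Big(1+\frac m\beta\Big)\Big\}.$$
In particular, if $\beta T\ge3/e$, the slope $m=(e/3)\beta$ gives the ratio $1+3/e$.

The first term comes from a thick market in which no buyer will pay face value, so the seller waits needlessly for her price to fall. The second comes from a market in which every buyer would pay face value but waits for a discount. Myopic buyers would satisfy the bound on $\bar\tau$ with $1$ in place of $k$, and the two terms would balance at $m=\beta$. Against strategic buyers, that slope has ratio $6/e\approx2.207$ when $\beta T\ge1$.

It is less clear that a linear schedule is the right one. Repeated steep drops can induce waiting buyers to purchase sooner, and randomization lowers the ratio in ski rental. The next theorem shows that neither device helps here.

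**Theorem 2 (Minimax optimality).** Let $\beta,T>0$. Suppose that a random schedule, under some selection of equilibria, has expected cost at most $R\cdot\mathrm{CP}(M)$ in every market whose valuations are uniform on a subinterval of $(0,1]$. Then
$$R\ge1+3/e .$$
If the schedule is deterministic and $R=1+3/e$, then $\liminf_{t\downarrow0}(1-p(t))/t=(e/3)\beta$.

Together, the two theorems give
$$\min_p\rho(p)=1+\frac3e\qquad\text{whenever }\beta T\ge\frac3e .$$
They also determine how an optimal schedule begins. If it is differentiable at zero, then $p(0)=1$ and $p'(0)=-(e/3)\beta$.

### 4.2 The Patient Regime

When $\beta T<3/e$, the optimal line does not reach zero before the item expires. The seller must then either risk an unsold item or offer a closing discount for which buyers will wait.

**Theorem 3 (A patient seller).** Let $L=\ln(1/\beta T)$. For all sufficiently large $L$, the following hold.

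1. Every random schedule has ratio at least $L-\ln L-1$.
2. Let $p$ fall from one with slope $\beta$ until time $(1-L^{-2})T$, and then linearly to $p(T)=0$. Then $\rho(p)\le L+O(\ln L)$, with an absolute implied constant.
3. If a random schedule has expected cost at most $R\cdot\mathrm{CP}(M)$ in every market, then $R\ge\sqrt{L/8}$.

The schedule in part 2 joins the linear and quasi-auction shapes considered by Choi et al. The two lower bounds have different causes. Part 1 uses markets in which an informed seller would cut the price discontinuously and ration the item, so it also reflects the restriction to continuous schedules. Part 3 compares only with constant prices, and shows that ignorance alone makes the ratio unbounded.

### 4.3 The Thick Market with Uniform Valuations

We now return to the market of Choi et al., where $\Lambda(x)=\lambda x$.

**Proposition 5 (Closed-form equilibrium).** Let $F$ be uniform on $(0,1]$, let $mT\ge1$, and put $n=\lambda/m$. For $y\in[0,n]$ define
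$$t(y)=\sqrt{\frac{y+\tfrac12\big(1-e^{-2(n-y)}\big)}{\lambda m}},\qquad X(y)=\frac{y}{\lambda\,t(y)} .$$
It is an equilibrium of $p_m$ for a buyer with shortfall $X(y)$ to target $\max\{t(y),\alpha\}$. In this equilibrium, as $\lambda\to\infty$ with $m,\beta,T$ fixed,
$$\frac{C}{\mathrm{OPT}}\to\kappa\,\frac{m+\beta}{2\sqrt{m\beta}},\qquad \kappa=\int_0^\infty e^{-y}\sqrt{y+\tfrac12}\,dy\approx1.1707,$$
whereas $\mathrm{CP}/\mathrm{OPT}\to1$.

Myopic buyers would produce $\sqrt\pi/2\approx0.8862$ in place of $\kappa$. Strategic delay thus lengthens the sale by about 32%, even in the limit. All of these costs tend to zero, so a linear schedule is near-optimal in the additive sense. In relative terms, however, a well-chosen constant price is strictly better. The advantage of the linear schedule is that it can be chosen without knowing $\lambda$.

## 5 Conclusion

For a seller with $\beta T\ge3/e$, the linear markdown at rate $(e/3)\beta$ has the best competitive ratio of any continuous, non-increasing schedule, and that ratio is $1+3/e$. As the seller becomes patient, the best ratio grows logarithmically.

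These guarantees concern the selling cost, so they require a known upper bound on valuations. They also assume a constant arrival rate and informed, risk-neutral buyers. We have not determined the exact ratio for a fixed $\beta T<3/e$, or the effect of allowing price jumps. A further question is whether the constant $\kappa$ is minimax in thick markets when valuations are known to be uniform on $(0,1]$ and only $\lambda$ is unknown.

## References

Beck, A. and Newman, D. J. (1970). Yet more on the linear search problem. *Israel Journal of Mathematics*, 8:419–429.

Bergemann, D., Heumann, T., and Morris, S. (2025). Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129.

Board, S. and Skrzypacz, A. (2016). Revenue management with forward-looking buyers. *Journal of Political Economy*, 124(4):1046–1087.

Briceño-Arias, L., Correa, J. R., and Perlroth, A. (2017). Optimal continuous pricing with strategic consumers. *Management Science*, 63(8):2741–2755.

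Caldentey, R., Liu, Y., and Lobel, I. (2017). Intertemporal pricing under minimax regret. *Operations Research*, 65(1):104–129.

Chen, Y. and Farias, V. F. (2018). Robust dynamic pricing with strategic customers. *Mathematics of Operations Research*, 43(4):1119–1142.

Chen, Y., Farias, V. F., and Trichakis, N. (2019). On the efficacy of static prices for revenue management in the face of strategic customers. *Management Science*, 65(12):5535–5555.

Choi, S., Kwon, C., and Min, S. (2025). Dynamic pricing of an expiring item under strategic buyers with stochastic arrival. arXiv:2509.24720.

Feng, Y. and Hartline, J. D. (2018). An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). In *Proceedings of FOCS*.

Gershkov, A., Moldovanu, B., and Strack, P. (2018). Revenue-maximizing mechanisms with strategic customers and unknown, Markovian demand. *Management Science*, 64(5):2031–2046.

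Karlin, A. R., Manasse, M. S., Rudolph, L., and Sleator, D. D. (1988). Competitive snoopy caching. *Algorithmica*, 3:79–119.

Mas-Colell, A. (1984). On a theorem of Schmeidler. *Journal of Mathematical Economics*, 13(3):201–206.

Moallemi, C. C. and Robinson, D. (2024). Loss-versus-fair: Efficiency of Dutch auctions on blockchains. arXiv:2406.00113.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

Riley, J. and Zeckhauser, R. (1983). Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics*, 98(2):267–289.

## Appendix A: Proofs

We repeatedly use the fact that $W(t)\ge S(t)\ge e^{-\lambda t}$, which holds because no buyer can purchase before he arrives.

### A.1 Proof of Proposition 1

*Ties.* A buyer with $x<q(T)$ can secure $(q(T)-x)e^{-\lambda T}>0$. Suppose that $y$ jumps at $t$. Arrival times are atomless, so a positive mass of buyers with $\alpha<t$ and $x<q(t)$ target $t$. Targeting $t'\uparrow t$ yields, in the limit, $(q(t)-x)S(t-)>(q(t)-x)W(t)$. This contradicts optimality.

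*Existence.* We apply the distributional fixed-point method of Mas-Colell (1984) to a smoothed game. Let buyers with $x\ge q(T)$ choose $\infty$, which is optimal for them. The strategies of the remaining buyers that have $\tau\in[\alpha,T]$ form a convex, weakly compact set of measures.

For $\varepsilon>0$, replace $W(t)$ by $e^{-\tilde y(t)}$, where $\tilde y(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}y$ and $y$ is held constant after $T$. Payoffs are now jointly continuous in the type, the target and $\pi$. The Kakutani–Fan–Glicksberg theorem gives an equilibrium $\pi_\varepsilon$ of this game, with functions $y_\varepsilon$ and $\tilde y_\varepsilon$. Let $\pi_\varepsilon\to\pi$ weakly along a sequence $\varepsilon\to0$. The closed condition $q(\tau)-x\ge(q(T)-x)e^{-\lambda T}$ passes to the limit, so $q(\tau)>x$ holds $\pi$-almost everywhere.

Suppose that the limit $y$ jumps at $t$. Then there are $\eta,d>0$ with
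$$\pi\big(\alpha<t-\eta,\ x<q(t)-\eta,\ \tau=t\big)>d .$$
Fix $\delta\in(0,\eta/2)$. For small $\varepsilon<\delta$, the open set $\{\alpha<t-\eta,\ x<q(t)-\eta,\ |\tau-t|<\delta\}$ has $\pi_\varepsilon$-mass above $d$. Some optimizing buyer in this set therefore has
$$\tilde y_\varepsilon(\tau)\ge y_\varepsilon(\tau)\ge y_\varepsilon(t-\delta)+d\ge\tilde y_\varepsilon(t-2\delta)+d .$$
He could target $t-2\delta$, so $(q(\tau)-x)e^{-d}\ge q(t-2\delta)-x$. Since $q$ is continuous and $q(t)-x>\eta$, this fails when $\delta$ is small.

Hence $y$ is continuous, and so $y_\varepsilon$ and $\tilde y_\varepsilon$ converge to $y$ uniformly. Payoffs then converge uniformly, and $\pi$ is an equilibrium. ∎

### A.2 Proof of Proposition 2

By Proposition 1, $W=S$ is continuous, so $s$ exists. The maximum is at least $(1-x)S(T)>0$. For $s'>s$ and $x'\le x$,
$$(q(s')-x)S(s')<(q(s)-x)S(s),\qquad (x-x')S(s')\le(x-x')S(s).$$
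Adding these shows that a buyer with shortfall $x'$ strictly prefers $s$ to $s'$. He also strictly prefers $s$ to $\infty$. Thus almost every buyer with $x'\le x$ and $\alpha\le s$ has $\tau\le s$, which gives $y(s)\ge\Lambda(x)s$. ∎

### A.3 Proof of Proposition 3

Put $t_x=x/m$. The bound on $S(t)$ is trivial for $t\le t_x$. For $t>t_x$, take $s\ge t$ from Proposition 2. Since $q$ is concave and $q(t_x)=x$,
$$S(t)\le\frac{q(s)-x}{q(t)-x}\,S(s)\le\frac{s-t_x}{t-t_x}\,e^{-\Lambda(x)(s-t_x)} .\tag{4}$$
With $z=\Lambda(x)(t-t_x)$, the right side is at most $z^{-1}\sup_{z'\ge z}z'e^{-z'}$. This equals $1/(ez)$ for $z\le1$ and $e^{-z}$ for $z\ge1$. Together with $S\le1$, it gives $S(t)\le\varphi(z)$. Integrating over $t$ gives the bound on $\bar\tau=\int_0^TS\,dt$. ∎

### A.4 Proof of Proposition 4

Let $h$ be the supremum in (2). It is unchanged if we allow $x=1$, because $\Lambda$ is continuous there.

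Fix an arrival time $\alpha$. Let $g(x)$, $r(x)$ and $u(x)=(1-x)g(x)-r(x)$ be a buyer's winning probability, expected payment and expected utility. Extend them to all $x\in[0,1]$ by letting each shortfall choose from the closure of the menu, including the outside option. Incentive compatibility and participation imply that $g$ is non-increasing and $u(x)\ge\int_x^1g$.

The buyer can win only if the item is unsold when he arrives. The other buyers still form a Poisson process, so $g\le\bar S:=\mathbb P(\tau^*\ge\alpha)$. With $z_\ell=\sup\{z:g(z)>\ell\}$,
$$r(x)-(1-V)g(x)\le(V-x)g(x)-\int_x^1g=\int_0^{\bar S}\mathbf 1\{g(x)>\ell\}\,(V-z_\ell)\,d\ell .$$
The integral of the right side against $d\Lambda(x)$ is at most $h\bar S$. Integrating over $\alpha$ gives
$$\bar r-(1-V)\,\mathbb P(\text{sale})\le h\bar\tau .$$
Substitute $\bar r=1-V+\beta\bar\tau$ and use $T\,\mathbb P(\text{no sale})\le\bar\tau$. Then
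$$(\beta-h)\bar\tau\le(V-1)\,\mathbb P(\text{no sale})\le(V-1)_+\,\bar\tau/T .$$
Since $\bar\tau>0$, this proves (2).

By participation, $\bar r$ is at most the expected highest valuation, taken to be zero if nobody arrives. That expectation is $1-\int_0^1e^{-\Lambda(x)T}dx$, which proves (3). ∎

### A.5 Two Families of Test Markets

Fix $c\in(0,T]$ and a schedule. For $x,Q\ge0$ and $0<s\le c$, define
$$A(x)=\big|\{t\in[0,c]:q(t)<x\}\big|,\qquad G(Q)=\int_{1/e}^1A(Qz)\,z^{-2}\,dz,$$
$$D(s)=\frac{q(s)}{es}+\frac1{s^2}\int_s^cq(t)e^{-t/s}\,dt ,$$
where $|\cdot|$ is Lebesgue measure. Both $A$ and $G$ are non-decreasing and left-continuous, and they vanish at zero.

**Lemma 1.** Under the hypothesis of Theorem 2, for all $x\in(0,1)$ and $s\in(0,c]$,
$$1+\beta\,\mathbb E\frac{A(x)}x\le R,\tag{5}$$
$$\mathbb E\Big[\frac{D(s)}\beta+\frac{G(q(s))}{es}\Big]+\frac2e\le R+\Big(1+\frac R{\beta s}\Big)e^{-T/s}.\tag{6}$$

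*Proof.* For (5), let shortfalls be uniform on $[x,x+\eta]$. Nobody buys while $q<x$, so $C\ge x+\beta A(x)$. By (1), $\mathrm{CP}\le x+\eta+\beta/\lambda+e^{-\lambda T}$. Let $\lambda\to\infty$ and $\eta\to0$.

For (6), let $\lambda=1/s$ and let shortfalls be uniform on $[0,\eta]$. By (1), $\mathrm{CP}\le\eta+\beta s+e^{-T/s}$. Fix a realized schedule and an equilibrium, and put $Q=(q(s)-\eta)_+$.

*Lost revenue.* The quantity $1-\bar r$ is at least the buyers' total expected utility. A buyer arriving at $\alpha$ can secure $(q(t)-\eta)_+e^{-t/s}$ with $t=\max\{\alpha,s\}$. Hence
$$1-\bar r\ge\frac Qe+\frac1s\int_s^c(q(t)-\eta)_+e^{-t/s}\,dt .$$
As $\eta\downarrow0$, the right side increases to $sD(s)$.

*Waiting time.* We claim that for $t\le s$,
$$S(t)\ge\frac1e+\frac Qe\int_{Q/e}^Q\mathbf 1\{q(t)<z\}\,z^{-2}\,dz,\tag{7}$$
where the last term is zero if $Q=0$. We always have $S(t)\ge e^{-t/s}\ge1/e$, and the right side of (7) is at most one. So we may assume that $Q>0$ and $S(t)<1$.

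By Proposition 1, $S$ is continuous. There are therefore optimizing buyers with $\tau\le t$ and $S(\tau)$ arbitrarily close to $S(t)$. Each of them could target $s$, so
$$q(t)S(\tau)\ge(q(\tau)-x)S(\tau)\ge Q/e .$$
Thus $S(t)\ge Q/(eq(t))$. The right side of (7) equals $Q/(eq(t))$ truncated to $[1/e,1]$, so the claim follows.

For $z\le Q$, the set $\{q<z\}$ lies in $[0,s]$. Integrating (7) over $[0,s]$, and using $S(t)\ge e^{-t/s}$ on $[s,T]$, gives
$$\bar\tau\ge\frac{2s}e+\frac{G(Q)}e-se^{-T/s}.$$
Combine the two bounds, take expectations, and let $\eta\downarrow0$ by monotone convergence. Dividing by $\beta s$ gives (6). ∎

### A.6 Proof of Theorem 1

*Upper bound.* Put $\gamma=\max\{1/m,\,k/\beta\}$, so that the claimed ratio is $(m+\beta)\gamma$. Fix a market, an equilibrium of $p_m$ with waiting time $\bar\tau$, and a mechanism with cost $V$. Since $q(T)=1$,
$$C=\mathbb E\,q(\min\{\tau^*,T\})+\beta\bar\tau\le\min\{m\bar\tau,1\}+\beta\bar\tau .$$
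Let $d=\bar\tau/\gamma$. If $d\le V$, then $C\le(m+\beta)\gamma V$, as required.

Suppose that $d>V$. Proposition 3 gives $\Lambda(x)(d-x)\le\beta$ for all $x\in[0,1)$. For $x<\min\{V,1\}$ it follows that
$$\Lambda(x)(V-x)\le\beta\,\frac{V-x}{d-x}\le\frac{\beta V}d .$$
By (2),
$$\beta-\frac{(V-1)_+}T\le\frac{\beta V}d<\beta .$$
Hence $V>1$. Multiplying by $\bar\tau\le T$ gives $\beta\bar\tau\le\beta\gamma V+V-1$. Therefore
$$C\le1+\beta\bar\tau\le(1+\beta\gamma)V\le(m+\beta)\gamma V .$$

*Lower bound.* Since $\mathrm{OPT}\le\mathrm{CP}$, Lemma 1 applies with $R=\rho(p_m)$ and $c=1/m$. Here $A(x)=x/m$ for $x\le1$, $G(q(s))=s$, and $D(s)\to km$ as $s\downarrow0$. Inequality (5) gives $R\ge1+\beta/m$. Letting $s\downarrow0$ in (6) gives $R\ge k(1+m/\beta)$. ∎

### A.7 Proof of Theorem 2

The following inequality holds for each schedule separately. Its error term is an absolute constant, which allows us to take expectations. For $q(t)=t$, its integrand is identically $2+1/e$.

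**Lemma 2.** For every schedule and $0<\varepsilon<c$,
$$\int_\varepsilon^c\Big[\frac{A(s/e)}{s/e}+\frac{q(s)}s+\frac{G(q(s))}{es}\Big]\frac{ds}s\ \ge\ \Big(2+\frac1e\Big)\ln\frac c\varepsilon-6 .$$

*Proof.* We use only that $q$ is continuous, nonnegative and non-decreasing. Replacing $q(t)$ by $q(ct)/c$, we may assume that $c=1$. Write
$$N=\ln(1/\varepsilon),\qquad \langle f\rangle=\int_\varepsilon^1f(x)\,\frac{dx}x,$$
and define
$$B=\max\{A,\varepsilon\},\qquad a(x)=\frac{B(x)}x,\qquad \omega(x)=\sqrt{\frac{a(x/e)}{a(x)}} .$$
The function $B$ is non-decreasing, with values in $[\varepsilon,1]$. In particular, $\omega\le\sqrt e$.

*Step 1: express the three terms through $a$.* Since $A\ge B-\varepsilon$, the first term contributes at least
$$\langle a(x/e)\rangle-e.\tag{8}$$
We have $q(s)\ge x$ whenever $B(x)<s\le1$. By Fubini's theorem, the second term contributes at least
$$\int_\varepsilon^1\Big(\frac1{B(x)}-1\Big)dx\ge\langle1/a\rangle-1.\tag{9}$$

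For the third term, put $H(Q)=\int_{1/e}^1B(Qz)z^{-2}dz$. Then $H$ is non-decreasing, $0\le H\le e-1$, and $G\ge H-(e-1)\varepsilon$. For $x>0$ we have $H(x)=x\int_{x/e}^xB(z)z^{-2}dz$. So $H$ is locally Lipschitz on $(0,\infty)$, and almost everywhere
$$\frac{xH'(x)}{B(x)}=\frac{H(x)+B(x)-eB(x/e)}{B(x)}=\int_0^1\frac{a(xe^{-\sigma})}{a(x)}\,d\sigma+1-\omega(x)^2.\tag{10}$$
Using $H(q(s))\ge\int_\varepsilon^1H'(x)\mathbf 1\{x\le q(s)\}\,dx$ and Fubini's theorem as in (9), we obtain
$$\int_\varepsilon^1\frac{G(q(s))}{s^2}\,ds\ge\int_\varepsilon^1H'(x)\Big(\frac1{B(x)}-1\Big)dx-(e-1)\ge\Big\langle\frac{xH'}B\Big\rangle-2(e-1).\tag{11}$$

*Step 2: the logarithms telescope.* We have $a(x)\ge1$ for $x\le\varepsilon$, and $a(x)\le1/x$ for all $x$. Hence, for $\sigma\in[0,1]$,
$$\Big\langle\ln\frac{a(xe^{-\sigma})}{a(x)}\Big\rangle=\int_{\varepsilon e^{-\sigma}}^\varepsilon\ln a\,\frac{dx}x-\int_{e^{-\sigma}}^1\ln a\,\frac{dx}x\ge-\frac12 .$$
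Taking $\sigma=1$, and separately using $z\ge1+\ln z$, gives
$$\langle\ln\omega^2\rangle\ge-\frac12,\qquad\Big\langle\int_0^1\frac{a(xe^{-\sigma})}{a(x)}\,d\sigma\Big\rangle\ge N-\frac12.\tag{12}$$

*Step 3: a pointwise inequality.* For $0<\omega\le\sqrt e$,
$$2\omega+\frac{1-\omega^2}e\ge2+\Big(1-\frac1e\Big)\ln\omega^2.\tag{13}$$
Indeed, the difference of the two sides vanishes at $\omega=1$ and has derivative $2(\omega-1)(e-1-\omega)/(e\omega)$. Since $\sqrt e<e-1$, it is minimized on $(0,\sqrt e\,]$ at $\omega=1$.

Finally, $a(x/e)+1/a(x)\ge2\omega(x)$ by the arithmetic–geometric mean inequality. Add (8), (9) and $1/e$ times (11), and apply (10), (12) and (13). The integral in the lemma is at least
$$2N-\frac12\Big(1-\frac1e\Big)+\frac1e\Big(N-\frac12\Big)-e-1-\frac{2(e-1)}e\ \ge\ \Big(2+\frac1e\Big)N-6 .\qquad∎$$

We now prove the theorem. Choose the unit of time so that $\beta=k$, and fix $c\le\min\{T,1\}$. Put $N=\ln(c/\varepsilon)$. All $O(1)$ terms below are uniform in $\varepsilon$.

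For $t\ge\varepsilon$,
$$\int_\varepsilon^ts^{-3}e^{-t/s}ds=\frac{2/e-(1+t/\varepsilon)e^{-t/\varepsilon}}{t^2}\ge\frac2{et^2}-\frac{2e^{-t/\varepsilon}}{\varepsilon^2}.$$
By Fubini's theorem and $1/e+2/e=k$,
$$\int_\varepsilon^cD(s)\frac{ds}s\ge k\int_\varepsilon^c\frac{q(s)}s\,\frac{ds}s-2D(\varepsilon).$$
The last term of (6) is bounded on $(0,c]$ and integrable against $ds/s$. In particular, $\mathbb ED(\varepsilon)=O(1)$. Integrating (6) therefore gives
$$\mathbb E\int_\varepsilon^c\Big[\frac{q(s)}s+\frac{G(q(s))}{es}\Big]\frac{ds}s\le\Big(R-\frac2e\Big)N+O(1).\tag{14}$$
Inequality (5), at $x=s/e$, gives
$$\mathbb E\int_\varepsilon^c\frac{A(s/e)}{s/e}\,\frac{ds}s\le\frac{R-1}k\,N.\tag{15}$$
Add (14) and (15), apply Lemma 2, and let $\varepsilon\to0$. We obtain
$$\frac{R-1}k+R-\frac2e\ge2+\frac1e .$$
This rearranges to $(1+1/k)R\ge(1+1/k)(1+k)$, so $R\ge1+k$.

Now let the schedule be deterministic, with $R=1+k$. By (5), $A(x)\le x$ on $(0,1)$, and so $q(t)\ge t$ on $[0,c)$. Suppose that $\liminf_{t\downarrow0}q(t)/t>1$. We can then choose $c$ and $\eta>0$ so that $q(t)\ge(1+\eta)t$ on $[0,c]$. The right side of (15) improves to $N/(1+\eta)$, while the right side of (14) is $(1+1/e)N+O(1)$. Their sum contradicts Lemma 2. Hence the lower limit is one, which is $\beta/k$ in the original units. ∎

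### A.8 Proof of Theorem 3

Choose the unit of time so that $T=1$ and $\beta=e^{-L}$.

*Part 1.* Let $n=L-\ln L$ and $\xi=1/(1+n)$. Buyers with shortfall $0$ ("high") arrive at rate $n$. Buyers with shortfall $\xi$ ("low") arrive at rate $K>1$.

An informed seller can post the discount $\xi/K$ until the deadline, and then offer the discount $\xi$ by lottery. Low buyers wait for the lottery. A high buyer gets at least $e^{-n}\xi/K$ by purchasing on arrival. He gets at most this amount by waiting, since he would win the lottery with probability at most $1/K$. The mechanism is therefore incentive compatible, and
$$\limsup_{K\to\infty}\mathrm{OPT}\le\xi e^{-n}+\beta/n .$$

We show that every equilibrium of every schedule has $C\ge e^{-n}$. If $q(1)<\xi$, low buyers never purchase, so the item expires with probability at least $e^{-n}$.

Otherwise, let $t_1$ be the first time at which $q\ge\xi$. Low buyers do not purchase before $t_1$. A high buyer who arrives before $t_1$ can therefore secure $\xi e^{-nt_1}$, in the limit of targets increasing to $t_1$. The discounts paid to these buyers have expectation at least $nt_1\xi e^{-nt_1}$. With probability $e^{-nt_1}$ there is no such buyer, and the seller then loses at least $\xi$. Thus
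$$C\ge\xi(1+nt_1)e^{-nt_1}\ge\xi(1+n)e^{-n}=e^{-n}.$$
Letting $K\to\infty$, the ratio is at least
$$\frac{e^{-n}}{\xi e^{-n}+\beta/n}\ge\frac n{1+\beta e^n}=\frac n{1+1/L}\ge L-\ln L-1 .$$

*Part 2.* Put $t_0=1-L^{-2}\ge1/2$. Fix a market, an equilibrium, and a mechanism with cost $V$. If $V\ge1$, then $C\le1+\beta\le2V$. So assume that $V<1$. By (2), there is $x<V$ such that $\nu:=\Lambda(x)$ satisfies $\beta/\nu\le2V$.

For $z\in[0,1]$, define $U(z)=\max_{t\in[t_0,1]}(q(t)-z)S(t)$. This function is convex, non-increasing and Lipschitz, with $U(1)=0$. Wherever it is differentiable, $-U'(z)=S(s)$ for every maximizer $s$. Proposition 2 therefore gives
$$U(x)\le U(0)\le I:=\int_0^1e^{-\Lambda(z)t_0}dz,\qquad U(x)\le e^{-\nu/2}.\tag{16}$$

We claim that $I\le(1+O(1/L))V$. If $V\ge\beta^2$, Jensen's inequality and (3) give $I\le V^{t_0}\le Ve^{2/L}$. If $V<\beta^2$, then $\nu>1/(2\beta)$, and so $V\ge\beta/(2\nu)\ge1/(4\nu^2)$. For large $L$ it follows that
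$$I\le x+e^{-\nu/2}\le V\big(1+4\nu^2e^{-\nu/2}\big)\le V(1+1/L).$$
This proves the claim.

Since $q(0)=0$ and $q(1)=1$, we have $C=\int_0^1S\,(dq+\beta\,dt)$. On $[t_0,1]$ we have $S\le I/q$ and $q\ge\beta t_0$. This interval contributes at most
$$I\ln\frac1{\beta t_0}+\frac{I}{t_0L^2}\le(L+2)I .$$

The interval $[0,t_0]$ contributes $2\beta\int_0^{t_0}S\,dt$. For $x/\beta<t\le t_0$, take $s$ from Proposition 2. If $s\le t_0$, then (4) holds with $m=\beta$, and $S(t)\le\varphi(\nu(t-x/\beta))$. If $s>t_0$, then $S(t)\le U(x)/(\beta t-x)$. Hence
$$\beta\int_0^{t_0}S\,dt\le x+\frac{k\beta}\nu+\int_0^\beta\min\Big\{1,\frac{U(x)}z\Big\}dz\le x+\frac{(k+1)\beta}\nu+U(x)(\ln\nu)_+ .$$
If $\nu\le L^2$, the last term is at most $2I\ln L$ by (16). If $\nu>L^2$, it is at most $e^{-\nu/2}\ln\nu\le\beta/\nu$ for large $L$. The interval $[0,t_0]$ thus contributes $O(V\ln L)$. Altogether, $C\le(L+O(\ln L))V$.

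*Part 3.* Let $\xi=\sqrt{2/L}$ and $\theta=\mathbb P(q(1)<\xi)$.

If all shortfalls equal $\xi$, the item expires with probability at least $\theta$, while $\limsup_{\lambda\to\infty}\mathrm{CP}\le\xi$. Thus $R\ge\theta/\xi$.

If all shortfalls are zero and $\lambda=L$, each buyer can secure $q(1)e^{-L}$. The expected cost is then at least $(1-\theta)\xi Le^{-L}$, while $\mathrm{CP}\le2e^{-L}$ by (1). Thus $R\ge(1-\theta)\xi L/2=(1-\theta)/\xi$.

Adding the two inequalities gives $R\ge1/(2\xi)=\sqrt{L/8}$. ∎

### A.9 Proof of Proposition 5

The function $t(y)$ is positive, concave and strictly increasing, with $t(n)=1/m$. Hence $X$ increases strictly from $0$ to $1$. Under the stated strategy, the mass of buyers with target at most $t(y)$ is $\lambda t(y)X(y)=y$, so $S(t(y))=e^{-y}$.

For $y<n$, the definitions give
$$mt-X=\frac{1-e^{-2(n-y)}}{2\lambda t},\qquad\frac{dy}{dt}=\frac{2\lambda mt}{1-e^{-2(n-y)}}=\frac m{mt-X}.$$
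Consequently,
$$\frac d{dt}\big[(mt-x)S(t)\big]=S(t)\,\frac{dy}{dt}\,(x-X).$$
A buyer's payoff also increases before $t(0)$, where $S=1$, and decreases after $1/m$, where $q=1$. It is thus unimodal, and its peak is positive and occurs where $X=x$. The stated target is therefore optimal for every arrival time.

We have $\bar\tau=\int_0^nt(y)e^{-y}dy+O(e^{-n})$ and $C=(m+\beta)\bar\tau+O(e^{-n})$. Dominated convergence gives $C\sim\kappa(m+\beta)/\sqrt{\lambda m}$.

For $\lambda\ge4\beta$, every mechanism has $V\ge2\sqrt{\beta/\lambda}$. This is immediate if $V>1$. If $V\le1$, it follows from (2), whose left side is $\lambda V^2/4$. Taking $x=\sqrt{\beta/\lambda}$ in (1) gives
$$\mathrm{CP}\le2\sqrt{\beta/\lambda}+e^{-T\sqrt{\lambda\beta}} .$$
Hence $\mathrm{OPT}\sim\mathrm{CP}\sim2\sqrt{\beta/\lambda}$, and both limits follow. ∎
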